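# A sharp phase transition and improved recovery guarantees for iterative hard thresholding algorithms in compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $k$-sparse signal in $\mathbb R^N$ from $n$ Gaussian measurements by Iterative Hard Thresholding (IHT). For every stepsize $\alpha\le 3/4$, we determine the exact phase transition for recovery from all starting points as $k/N\to0$. It lies at $n=2k\ln(N/k)/\omega(\alpha)$, where $\omega(\alpha)=\max_{z\ge0}[\ln(1+2\alpha z)-z^2]$. With more measurements, IHT stably recovers every signal on a given support; with fewer, a signal on that support has a spurious attracting fixed point. In particular $6.39\,k\ln(N/k)$ measurements suffice, whereas the fixed point analysis of Cartis and Thompson needs about $18.7\,k\ln(N/k)$. The proof replaces fixed points by cycles of length two, and so does not require the residual to decrease. We also strictly enlarge the recovery region of Cartis and Thompson at every undersampling ratio, for both IHT and Normalised IHT (N-IHT). Their requirements $n\ge138k$ and $n\ge154k$ become $n\ge49k$ and $n\ge55k$.

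## 1 Introduction

The basic task of compressed sensing is to reconstruct a vector $x^*\in\mathbb R^N$ with at most $k$ nonzero entries from the measurements
$$b=Ax^*+e\in\mathbb R^n,\tag{1.1}$$
where $e$ is noise and $2k\le n\le N$. Among the simplest methods are IHT [3] and its variable-stepsize version N-IHT [4]. Both follow a gradient step for $\frac12\|Ax-b\|^2$ by a projection onto the $k$-sparse vectors. We ask how many Gaussian measurements they need, in the following two frameworks.

**Definition 1.1 (Asymptotic frameworks).** Let $k\to\infty$. In the *proportional-growth asymptotic*, $n/N\to\delta\in(0,1]$ and $k/n\to\rho\in(0,1/2)$. In the *vanishing-sparsity asymptotic*,
$$\frac kN\to0\qquad\text{and}\qquad\frac{2k\ln(N/k)}{n}\to\Omega\in[0,\infty),$$
so that $k=o(n)$ and $\ln N=o(n)$.

The second framework describes the strongly undersampled end $\delta\to0$ of the first. There, $l_1$-minimization has its weak phase transition at $n=2k\ln(N/k)$ [7].

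Most guarantees for IHT rest on the restricted isometry property (RIP). Foucart [8] required the RIP constant of order $3k$ to be below $1/\sqrt3$, and Zhao and Luo [18] relaxed this to $(\sqrt5-1)/2$. Such conditions are turned into phase transition bounds as in [2], using the Gaussian RIP bounds of [1]. Oymak, Recht and Soltanolkotabi [15] gave a condition in terms of Gaussian widths, which amounts to $n>64k\ln(N/k)$.

The best quantitative bounds known to us are those of Cartis and Thompson [5], for a signal independent of $A$. They take the stepsize small enough for the residual to decrease, and large enough to exclude spurious fixed points. At best, namely at $\delta=1$, they require $n\ge138k$ for IHT and $n\ge154k$ for N-IHT. For a different algorithm, local search, Gamarnik and Zadik [10] showed that spurious local minima disappear at an unspecified multiple of $k\ln N$ measurements.

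Our contributions are the following.

**1) We locate the phase transition of IHT exactly in the vanishing-sparsity asymptotic.** For each $\alpha\le3/4$, recovery from all starting points holds if $\Omega<\omega(\alpha)$ and fails if $\Omega>\omega(\alpha)$. This range includes the stepsize $0.65$ recommended empirically in [13]. Only the support of the signal has to be independent of $A$, and the noise is arbitrary. We also show that no constant stepsize gives recovery from all starting points with $4.43\,k\ln(N/k)$ measurements.

**2) We give a recovery analysis that does not rely on descent.** On a stepsize range twice as long as that of [5], every accumulation point of IHT belongs to a *stable pair*, a generalized cycle of length at most two. The Lyapunov function is borrowed from the theory of symmetric threshold networks [11, 16]. The main new step is to show that, for $\alpha\le3/4$, spurious stable pairs appear no earlier than spurious fixed points.

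**3) We improve the recovery theorems of [5] at every undersampling ratio.** The fixed point inequality is treated entry by entry, and its terms are bounded jointly. This gives a larger recovery region and smaller stability factors for both algorithms.

**Outline of the paper.** Section 2 recalls the algorithms. Section 3 contains the deterministic analysis and Section 4 the Gaussian estimates. The main results are stated, discussed and proved in Section 5, and Section 6 concludes. Four technical proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. Throughout, $\Lambda$ is a fixed set of $k$ indices containing the support of $x^*$. A subscript set restricts a vector, the columns of $A$, or the rows and columns of an $N\times N$ matrix. The upper RIP constant $U_s$ is defined by $1+U_s=\max\|Ax\|^2$ over $s$-sparse unit vectors. The unit vector $f_T$ equals $|T|^{-1/2}$ on $T$ and vanishes elsewhere. We set
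$$\mathcal I(\lambda)=\lambda-1-\ln\lambda,\qquad H(p)=-p\ln p-(1-p)\ln(1-p).$$
An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $\exp(-cn)$ for some $c>0$ and all large $n$.

## 2 Iterative hard thresholding algorithms

Let $\mathcal H_k(z)$ be a best $k$-term approximation of $z$, obtained by keeping $k$ entries of largest magnitude. Both algorithms iterate
$$x^{m+1}=\mathcal H_k\big(x^m+\alpha^mA^\top(b-Ax^m)\big).$$

**IHT** uses a constant stepsize $\alpha^m=\alpha$.

**N-IHT** has parameters $c\in(0,1)$ and $\kappa>1/(1-c)$. It first tries the exact linesearch stepsize on the current support. If the support would change, it divides $\alpha^m$ by $\kappa(1-c)$ until the resulting step $\Delta$ satisfies $\alpha^m\|A\Delta\|^2<(1-c)\|\Delta\|^2$. We use the version specified in [5, §2].

## 3 Deterministic conditions for recovery

We assume throughout this section:

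**A.1** Any $2k$ columns of $A$ are linearly independent.

### 3.1 A stable-pair condition

**Definition 3.1 (Stable points and stable pairs).** Following [5], $\bar x$ is an *$\alpha$-stable point* on a $k$-set $\Gamma$ if it is supported in $\Gamma$ and $g=A^\top(b-A\bar x)$ satisfies
$$g_\Gamma=0,\qquad\min_{i\in\Gamma}|\bar x_i|\ge\alpha\|g\|_\infty.$$
Let $G(x)=x+\alpha A^\top(b-Ax)$. We call $(x,y)$ an *$\alpha$-stable pair* if $x$ is a best $k$-term approximation of $G(y)$ and $y$ is a best $k$-term approximation of $G(x)$.

To the stepsize we attach the constants
$$u=\frac{\sqrt{1+8\alpha^2}-1}{2},\qquad t=\frac u{2\alpha},\qquad\beta=\frac{\alpha}{2-\alpha},\qquad\omega=\omega(\alpha)=\ln(1+u)-t^2.\tag{3.1}$$
They satisfy $t(1+u)=\alpha$ and $2t^2=u/(1+u)$, and $t$ maximizes $\ln(1+2\alpha z)-z^2$. Put
$$\Phi(D)=4tD+\ln(1-uD),\qquad\mathcal R(S,D)=\frac{t^2\beta D(\beta+uS)}{1-4\beta tD}.$$
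The restriction $\alpha\le3/4$ comes from the next lemma, which is proved in Appendix A.

**Lemma 3.2 (Scalar inequalities).** *Let $0<\alpha\le3/4$. Then $\Phi(3/4)\ge2\omega$. Suppose further that $S,D,W\ge0$ satisfy $W\le S+D$ and*
$$\max\{W,\ 3S/5,\ (4D+S)/3\}=1.\tag{3.2}$$
*Then $4\beta tD<1$ and $\mathcal R(S,D)\le\omega\min\{1,2D\}$. Moreover, for every $\theta\in[0,1]$ with $\theta W\le2D$,*
$$\Phi(D)+\ln(1+uS)-t^2SW\ge(1+\theta)\omega.\tag{3.3}$$

Let $Q=A_\Lambda(A_\Lambda^\top A_\Lambda)^{-1/2}$, complete it to an orthogonal matrix $[Q,Q_\perp]$ depending only on $A_\Lambda$, and set
$$C=Q^\top A_{\Lambda^c},\qquad Z=Q_\perp^\top A_{\Lambda^c}.$$
Call a pair of vectors $(s,d)$ *$j$-admissible* if their supports have a union of size at most $j$, $\|s\|^2\le5t/3$ and $\|d\|^2\le3t/4$. With $\Pi$ the orthogonal projector onto their span, define
$$\mathcal J(s,d)=\|C\Pi\|_F^2-2\alpha\|Zs\|^2+2\alpha\|Zd\|^2+\ln\det\big(I+2\alpha ss^\top-2\alpha dd^\top\big).\tag{3.4}$$
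For a Gaussian matrix, $\mathcal J$ measures how atypically $A$ acts on $s$ and $d$. The next theorem says that a stable pair far from $x^*$ forces $\mathcal J$ to be large.

**Theorem 3.3 (Stable pair condition).** *Let $0<\alpha\le3/4$ and $M\ge1$. There is $K=K(\alpha,M)$ such that the following holds for $0<\eta\le1/K$. Suppose that $\|A_\Lambda-Q\|\le\eta$, that $1+U_{3k}\le M^2$, and that $(x,y)$ is an $\alpha$-stable pair with $\|e\|<\eta\|x-x^*\|$. Then, for some $j\in[k,2k]$, there is a $j$-admissible pair with*
$$\mathcal J(s,d)\ge\omega j/k-K\eta.$$

**Proof.** Implied constants depend only on $\alpha$ and $M$, and vector errors are measured in the Euclidean norm.

*Step 1: an identity.* Let $\Gamma,\Gamma'$ be the $k$-sets retained in forming $x$ and $y$. Put
$$v=G(y)-x,\qquad v'=G(x)-y,\qquad\tau=\min_{\Gamma}|x_i|,\qquad\tau'=\min_{\Gamma'}|y_i|.$$
Then $v_\Gamma=0$, $v'_{\Gamma'}=0$, $\|v\|_\infty\le\tau$ and $\|v'\|_\infty\le\tau'$. Set
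$$p=\frac{x+y}2-x^*,\quad q=\frac{x-y}2,\quad\bar v=\frac{v+v'}2,\quad\hat v=\frac{v-v'}2,\quad s=p_{\Lambda^c},\quad d=q_{\Lambda^c}.$$
By the definition of $G$,
$$\bar v=\alpha A^\top(e-Ap),\qquad\hat v=-2q+\alpha A^\top Aq.\tag{3.5}$$

Let $L=\|p\|+\|q\|$, so that $\|e\|<\eta L$. On $\Lambda\cup\Gamma\cup\Gamma'$, replacing $A_\Lambda$ by $Q$ and $e$ by $0$ changes (3.5) by $O(\eta L)$. In particular
$$\bar v_\Lambda=-\alpha(p_\Lambda+Cs)+O(\eta L),\qquad(2-\alpha)q_\Lambda=\alpha Cd-\hat v_\Lambda+O(\eta L).\tag{3.6}$$
Since $|\Lambda\setminus\Gamma|=|\Gamma\setminus\Lambda|$, we have $\|v_\Lambda\|\le\|s+d\|$, and likewise $\|v'_\Lambda\|\le\|s-d\|$. For small $\eta$, (3.6) therefore gives $L=O(\|s\|+\|d\|)$. Hence $(s,d)\ne0$.

As $x_iv_i=y_iv_i'=0$ for every $i$, we have $\langle s,\bar v_{\Lambda^c}\rangle+\langle d,\hat v_{\Lambda^c}\rangle=0$. Substituting (3.5) and the first relation in (3.6) gives
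$$2\|d\|^2+\alpha\|Zs\|^2-\alpha\|Zd\|^2=\langle Cs,\bar v_\Lambda\rangle+\alpha\|Cd\|^2+\alpha\langle Cd,q_\Lambda\rangle+O(\eta L^2).\tag{3.7}$$

*Step 2: counting.* Let $\Lambda_0=\Lambda\setminus(\Gamma\cup\Gamma')$ and $k_0=|\Lambda_0|$. Let $k_1$ and $k_2$ count the indices of $\Lambda$ missed only by $\Gamma$ and only by $\Gamma'$, respectively. Then $k_0+k_1+k_2\le k$, and the sets $T=\Gamma\setminus\Lambda$ and $T'=\Gamma'\setminus\Lambda$ have sizes $k_0+k_1$ and $k_0+k_2$. Define $V$ and $\nu\in[0,1]$ by
$$2V=|T|\tau^2+|T'|\tau'^2,\qquad2\nu V=k_1\tau^2+k_2\tau'^2,$$
with $\nu=0$ if $V=0$. On $\Lambda_0$ we have $q_i=0$. On $\Lambda\setminus\Lambda_0$ one of $v_i,v_i'$ vanishes, so $|\hat v_i|=|\bar v_i|$. Furthermore
$$V\le\|s\|^2+\|d\|^2,\qquad\sum_{\Lambda_0}\bar v_i^2\le(1-\nu)V,\qquad\sum_{\Lambda\setminus\Lambda_0}\bar v_i^2\le\frac{\nu V}2.\tag{3.8}$$

Write $j=\max\{k,|T\cup T'|\}=(1+\epsilon)k$. We claim that
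$$\epsilon>0\quad\Longrightarrow\quad\epsilon+\nu\le1\ \text{ and }\ (\epsilon+\nu)V\le2\|d\|^2.\tag{3.9}$$
The first inequality follows from $j\le|T|+|T'|\le k+k_0$ and $\nu\le1-k_0/k$. For the second, note that $|T\setminus T'|=j-|T'|\ge\epsilon k+k_1$, and likewise $|T'\setminus T|\ge\epsilon k+k_2$. Therefore
$$4\|d\|^2\ge(\epsilon k+k_1)\tau^2+(\epsilon k+k_2)\tau'^2\ge2(\epsilon+\nu)V.$$

*Step 3: normalization.* Put
$$S=t^{-1}s^\top(I-2\alpha dd^\top)^{-1}s,\qquad D=t^{-1}\|d\|^2,\qquad W=t^{-1}V.$$
Multiplying $x^*,e,x,y$ by a common positive factor preserves the hypotheses, as well as $\epsilon$ and $\nu$. Increase this factor from zero until (3.2) holds. Then $\|s\|^2\le tS$, so $(s,d)$ is $j$-admissible, $L=O(1)$, and $W\le S+D$ by (3.8).

*Step 4: completing squares.* Let $c_i$, $i\in\Lambda$, be the rows of $C\Pi$. Insert (3.7) into (3.4), and use (3.6) to eliminate $q_i$ on $\Lambda\setminus\Lambda_0$. Since $\alpha(1+\beta)=2\beta$, we obtain
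$$\begin{aligned}\mathcal J(s,d)={}&\Phi(D)+\ln(1+uS)+\sum_{\Lambda_0}\big[c_i^\top(I-2\alpha dd^\top)c_i-2\bar v_i\langle c_i,s\rangle\big]\\&+\sum_{\Lambda\setminus\Lambda_0}\big[c_i^\top(I-4\beta dd^\top)c_i-2\langle c_i,\bar v_is-\beta\hat v_id\rangle\big]+O(\eta).\end{aligned}$$
Both matrices are positive definite by Lemma 3.2. A term of the first sum is at least $-tS\,\bar v_i^2$. For the second sum, use
$$(I-4\beta dd^\top)^{-1}\preceq\frac{1-uD}{1-4\beta tD}\,(I-2\alpha dd^\top)^{-1}$$
and $4\beta t-u=\beta u$. Each of its terms is then at least
$$-2t\,\bar v_i^2\,\frac{(1-uD)S+\beta^2D}{1-4\beta tD}=-2\bar v_i^2\Big(tS+\frac{\mathcal R(S,D)}t\Big).$$
By (3.8),
$$\mathcal J(s,d)\ge\Phi(D)+\ln(1+uS)-t^2SW-\nu W\mathcal R(S,D)-O(\eta).$$

If $\epsilon>0$, apply (3.3) with $\theta=\epsilon+\nu$, as (3.9) permits. If $\epsilon=0$, apply it with $\theta=\min\{1,2D\}$. In both cases Lemma 3.2 gives $\nu W\mathcal R\le(\theta-\epsilon)\omega$. Hence $\mathcal J(s,d)\ge(1+\epsilon)\omega-O(\eta)$. ∎

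### 3.2 Convergence conditions

We first recall the descent-based result.

**Theorem 3.4 ([5, §3.2]).** *Let $x^0=0$. If $\alpha(1+U_{2k})<1$, then IHT converges to an $\alpha$-stable point. N-IHT converges to a $[\kappa(1+U_{2k})]^{-1}$-stable point.*

For stable pairs the stepsize may be twice as large. As in [11, 16], we use a symmetric function of two consecutive iterates:
$$E(x,y)=\tfrac12\|x-y\|^2+\alpha\langle Ax-b,Ay-b\rangle.$$

**Theorem 3.5 (Convergence to stable pairs).** *Run IHT from any $k$-sparse $x^0$, with ties broken arbitrarily. Then $E(x^m,x^{m+1})$ is nonincreasing, and $E(x^0,x^1)\le E(x^0,y)$ for every $k$-sparse $y$. If $\alpha(1+U_{2k})<2$, the iterates are bounded and each accumulation point belongs to an $\alpha$-stable pair.*

**Proof.** The difference $E(x,y)-\frac12\|y-G(x)\|^2$ does not depend on $y$. So the $k$-sparse minimizers of $E(x,\cdot)$ are exactly the best $k$-term approximations of $G(x)$. This gives the bound on $E(x^0,x^1)$, and also
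$$E(x^m,x^{m+1})\le E(x^m,x^{m-1})=E(x^{m-1},x^m).$$
Next,
$$E(x,y)=\alpha\big\|A\tfrac{x+y}2-b\big\|^2+\tfrac12\|x-y\|^2-\tfrac\alpha4\|A(x-y)\|^2.$$
If $\alpha(1+U_{2k})<2$, then A.1 makes $E$ coercive on pairs of $k$-sparse vectors. So the iterates are bounded and $E(x^m,x^{m+1})$ converges.

Given an accumulation point $x$, pass to a subsequence along which $(x^m,x^{m+1},x^{m+2})\to(x,y,z)$. By continuity, $y$ minimizes $E(x,\cdot)$, $z$ minimizes $E(y,\cdot)$, and $E(y,z)=E(y,x)$. Hence $x$ also minimizes $E(y,\cdot)$. ∎

## 4 Probabilistic quantification for Gaussian matrices

**Roadmap for this section.** Section 4.1 bounds the probability of a stable point on a given support. Section 4.2 bounds $U_{2k}$ and $\mathcal J$ over all supports, and shows that certain atypical submatrices do occur. Lemmas 4.2, 4.4 and 4.5 are proved in Appendix B.

**A.2** The entries of $A$ are i.i.d. $\mathcal N(0,1/n)$.

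**A.3** The signal $x^*$ is deterministic, and $e\sim\mathcal N(0,\sigma^2I/n)$ is independent of $A$, where $\sigma\ge0$.

Assumption A.2 is in force from now on, and it implies A.1 almost surely. Under A.3, a random signal independent of $(A,e)$ is covered by conditioning.

We use two standard facts. For a fixed set $J$ of at most $n$ columns [6],
$$\mathbb P\Big\{\text{some singular value of }A_J\text{ differs from }1\text{ by more than }\sqrt{|J|/n}+z\Big\}\le2\exp(-nz^2/2).\tag{4.1}$$
For a closed set $\mathcal G$ of matrices, Gaussian concentration [12] gives
$$\mathbb P\{A\in\mathcal G\}\cdot\mathbb P\{\operatorname{dist}_F(A,\mathcal G)\ge z\}\le\exp(-nz^2/4).\tag{4.2}$$

### 4.1 Distribution results for stable points

**Lemma 4.1 (Joint distribution).** *Assume A.3. Let $\Gamma\neq\Lambda$ be a $k$-set, and put $B=\Lambda\setminus\Gamma$ and $r=|B|$. Suppose $x_B^*\ne0$, and set*
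$$\hat x=x_B^*/\|x_B^*\|,\qquad\nu^2=\|x_B^*\|^2+\sigma^2,\qquad\psi=\|x_B^*\|/\nu.$$
*Let $nR\sim\chi^2_{n-k}$, $nY\sim\chi^2_{n-k+1}$, $\gamma_0\sim\mathcal N(0,1)$, $\zeta\sim\mathcal N(0,I_r)$ and $\gamma\sim\mathcal N(0,I_r-\hat x\hat x^\top)$ be independent. The probability that there is an $\alpha$-stable point on $\Gamma$ is at most*
$$\mathbb P\Big\{\min_i|\zeta_i|\ge\alpha\sqrt{RY}\,\|m\hat x+\gamma\|_\infty\Big\},\qquad\text{where }m=\psi\sqrt{nR}+\sqrt{1-\psi^2}\,\gamma_0.$$

**Proof.** Let $y=A_Bx_B^*+e\sim\mathcal N(0,\nu^2I/n)$ and $P=I-A_\Gamma A_\Gamma^\dagger$. A stable point on $\Gamma$ has $(\bar x-x^*)_\Gamma=A_\Gamma^\dagger y$ and $g_B=A_B^\top Py$.

Given $A_\Gamma$, these two vectors depend on $(I-P)[A_B,e]$ and $P[A_B,e]$ respectively. The conditional law of the second does not depend on $A_\Gamma$. Hence they are independent.

The first vector is spherically symmetric, and
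$$\|A_\Gamma^\dagger y\|^2\sim\nu^2\chi_k^2/\chi^2_{n-k+1},\tag{4.3}$$
with independent numerator and denominator [5, §4.1]. Its restriction $\bar x_{\Gamma\setminus\Lambda}$ therefore has the law of $\nu\zeta/\sqrt{nY}$.

For the second vector, Gaussian regression gives $A_B=y\,x_B^{*\top}/\nu^2+\tilde A$. Here $\tilde A$ is independent of $y$ and has i.i.d. rows of covariance $(I-\psi^2\hat x\hat x^\top)/n$. Writing $\|Py\|^2=\nu^2R$, we see that $g_B$ has the law of $\nu\sqrt{R/n}\,(m\hat x+\gamma)$. Now apply Definition 3.1. ∎

**Lemma 4.2 (Entrywise tail bound).** *Let $\hat x,\zeta,\gamma$ be as above, and let $\theta,m>0$ be constants with $\theta m\ge1$. Then*
$$\mathbb P\Big\{\min_i|\zeta_i|\ge\theta\|m\hat x+\gamma\|_\infty\Big\}\le\exp\Big(-\frac{\theta^2m^2}2\Big)\min\Big\{1,\ 19\sqrt r\,\theta^2m\Big(\frac r{\pi\theta^3m^2}\Big)^r\Big\}.$$

### 4.2 Large deviation results

Let $\mathcal U$ be the function of Bah and Tanner [1, Definition 2.2]. For every $\eta>0$, it satisfies $U_{2k}\le\mathcal U(\delta,2\rho)+\eta$ w.o.p. in the proportional-growth asymptotic [1, Theorem 2.3]. Let $\varphi$ be the standard normal density, let $z$ solve $\mathbb P\{|\mathcal N(0,1)|>z\}=2\delta\rho$, and put
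$$\mathcal W=\sqrt{2\rho+2z\varphi(z)/\delta},\qquad\alpha_+(\delta,\rho)=\max\Big\{\frac1{1+\mathcal U(\delta,2\rho)},\ \frac1{(1+\mathcal W)^2}\Big\}.$$
The bound involving $\mathcal W$ is due to Stojnic [17]; we include its short proof.

**Lemma 4.3 (Upper RIP bound).** *In the proportional-growth asymptotic, for every $\eta>0$, we have $1+U_{2k}\le1/\alpha_++\eta$ w.o.p.*

**Proof.** Let $X^2$ be the sum of the $2k$ largest squares among $N$ independent standard normals $g_i$. Chevet's inequality [6] gives $\mathbb E\sqrt{1+U_{2k}}\le1+\mathbb EX/\sqrt n$. Since $X^2\le2kz^2+\sum_i(g_i^2-z^2)_+$, we have $\mathbb EX^2/n\le\mathcal W^2+o(1)$. Finally, $\sqrt{1+U_{2k}}$ is a $1$-Lipschitz function of $A$, so it concentrates about its mean. ∎

**Lemma 4.4 (Uniform bound on $\mathcal J$).** *Let $\alpha\le3/4$ and $\eta>0$. Let $C$ and $Z$ be the first $k$ and last $n-k$ rows of a matrix with i.i.d. $\mathcal N(0,1/n)$ entries and $N$ or $N-k$ columns. In the vanishing-sparsity asymptotic, w.o.p.,*
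$$\mathcal J(s,d)\le\Omega j/k+\eta\quad\text{for all }j\in[k,2k]\text{ and all }j\text{-admissible }(s,d).$$

The last lemma goes in the opposite direction. For $c\ge0$, $\lambda>0$ and a $k$-set $T\subset\Lambda^c$, put
$$\Sigma=I+c(f_\Lambda f_T^\top+f_Tf_\Lambda^\top)+(c^2+\lambda-1)f_Tf_T^\top,\qquad p=\frac c{c^2+\lambda},\qquad q=\frac\lambda{c^2+\lambda}.$$
The matrix $\Sigma$ is positive definite, and
$$\Sigma(f_\Lambda-pf_T)=qf_\Lambda.\tag{4.4}$$

**Lemma 4.5 (Existence of atypical submatrices).** *In the vanishing-sparsity asymptotic, suppose that $c^2+\mathcal I(\lambda)<\Omega$. There is $K=K(c,\lambda,\Omega)$ with the following property. For every $\eta>0$, w.o.p. there is a $k$-set $T\subset\Lambda^c$ such that, for all $J\subset(\Lambda\cup T)^c$ with $|J|\le k$,*
$$\|(A^\top A-\Sigma)_{\Lambda\cup T\cup J}\|\le K\sqrt{|J|/k}+\eta,\tag{4.5}$$
$$\|A_J^\top A(f_\Lambda-pf_T)\|\le\sqrt{\Omega q|J|/k}+\eta.\tag{4.6}$$

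## 5 Recovery analysis for IHT algorithms

**Roadmap for this section.** We state the sharp phase transition first and then the bounds for all $\delta$. Section 5.2 compares them with earlier work, and Section 5.3 contains the proofs.

### 5.1 Statement of the main results

#### 5.1.1 The sharp phase transition for IHT

Recall $\omega(\alpha)$ from (3.1).

**Theorem 5.1 (Recovery below the transition).** *Let $0<\alpha\le3/4$, and consider the vanishing-sparsity asymptotic with $\Omega<\omega(\alpha)$. There is a constant $\xi_0=\xi_0(\alpha,\Omega)$ such that the following holds w.o.p. For every $x^*$ supported in $\Lambda$, every $e\in\mathbb R^n$ and every $k$-sparse $x^0$, the IHT iterates satisfy*
$$\limsup_{m\to\infty}\|x^m-x^*\|\le\xi_0\|e\|.$$
*In particular, $x^m\to x^*$ when $e=0$.*

**Theorem 5.2 (Failure above the transition).** *Let $x^*=f_\Lambda$ and $e=0$, and consider the vanishing-sparsity asymptotic.*

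*(a) If $0<\alpha<1$ and $\Omega>\omega(\alpha)$, then w.o.p. IHT has a fixed point $\bar x$ with $\|\bar x-x^*\|>\|x^*\|$, and it converges to $\bar x$ from every sufficiently close starting point.*

*(b) If $\alpha\ge1$ and $\Omega>1-\frac12\ln3$, then w.o.p. there is a $k$-sparse starting point from which IHT does not converge to $x^*$.*

**Corollary 5.3 (The transition as $\delta\to0$).** *Let $0<\alpha\le3/4$ and $\Omega>0$, and put $\rho=\Omega/(2\ln(1/\delta))$. For all sufficiently small $\delta$, in the proportional-growth asymptotic, the conclusion of Theorem 5.1 holds if $\Omega<\omega(\alpha)$, and that of Theorem 5.2(a) holds if $\Omega>\omega(\alpha)$.*

#### 5.1.2 Results for IHT and N-IHT at every undersampling ratio

Put $h=H(\delta\rho)/\delta$, so that $\binom Nk=\exp(nh+o(n))$. We write $\mathrm e$ for Euler's number.

**Definition 5.4 (Critical stepsize and stability factor).** Let $\alpha_-(\delta,\rho)$ be the unique zero of
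$$\begin{aligned}\mathcal E(\alpha)=\max_{R,Y>0}\Big\{&\min\Big[h,\ \rho\ln\Big(1+\frac{\mathrm e\,(1-\delta\rho)}{\pi\delta\alpha^3R^{5/2}Y^{3/2}}\Big)\Big]-\frac{\alpha^2R^2Y}2\\&-\frac{1-\rho}2\Big[\mathcal I\Big(\frac R{1-\rho}\Big)+\mathcal I\Big(\frac Y{1-\rho}\Big)\Big]\Big\}.\end{aligned}\tag{5.1}$$
Let $\mathcal F>\rho/(1-\rho)$ solve $\ln(1+\mathcal F)-\rho\ln\mathcal F=2h+H(\rho)$. For $\alpha>\alpha_-$, put
$$w=\sqrt{\exp\Big(\frac{2h}{1-\rho}\Big)-1},\qquad a=\frac{\alpha_-+\alpha w}{\alpha-\alpha_-},\qquad\xi(\alpha)=\sqrt{a^2+(1+a)^2\mathcal F}.$$

The zero exists and is unique because $\mathcal E$ is continuous and decreases strictly from $h$ to $-\infty$.

**Theorem 5.5 (Recovery for all $\delta$).** *Assume A.3, let $x^0=0$, and consider the proportional-growth asymptotic.*

*(a) If $\alpha_-<\alpha<\alpha_+$, then w.o.p. IHT with stepsize $\alpha$ converges to a point $\bar x$ with $\|\bar x-x^*\|\le\xi(\alpha)\sigma$.*

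*(b) If $\alpha_-<\alpha<\alpha_+/\kappa$, then w.o.p. N-IHT converges to a point satisfying the same bound.*

*In both cases recovery is exact when $\sigma=0$.*

### 5.2 Illustration and discussion

**Comparison with Cartis and Thompson.** Let $R_0<1-\rho$ solve $(1-\rho)\mathcal I(R_0/(1-\rho))=2h$. The main theorem of [5] has the conclusion of Theorem 5.5(a) under the condition
$$\alpha_{CT}:=\frac{\sqrt{\mathcal F}}{R_0}<\alpha<\frac1{1+\mathcal U(\delta,2\rho)}.$$
For N-IHT the right-hand side is divided by $\kappa$.

The tail bound functions displayed in [5, §4.2] contain $H(\delta\rho)$ in place of $h$, although the combinatorial limit in Appendix A of that paper is $h$. We have restored the factor $1/\delta$, which changes nothing at $\delta=1$. It cannot be dropped, since the single fixed point result of [5] would then contradict Corollary 5.3.

**Proposition 5.6 (Strict improvement).** *For all $(\delta,\rho)$ we have $\alpha_-<\alpha_{CT}$. For $\alpha>\alpha_{CT}$, the factor $\xi(\alpha)$ is smaller than the stability factor of [5].*

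**Proof.** We show that the objective in (5.1) is negative everywhere when $\alpha=\alpha_{CT}$. If $R\le R_0$, the $\mathcal I$-term for $R$ already cancels $h$. If $R>R_0$, then $\alpha^2R^2Y>\mathcal FY$, and
$$\min_Y\Big[\mathcal FY+(1-\rho)\mathcal I\Big(\frac Y{1-\rho}\Big)\Big]=(1-\rho)\ln(1+\mathcal F)=2h+H(\rho)-\rho\ln(1+1/\mathcal F).$$
This exceeds $2h$ because $1+1/\mathcal F<1/\rho$.

The stability factor of [5] has the form in Definition 5.4, with $\alpha_-$ replaced by $\alpha_{CT}$ and $w$ by a number whose square is at least $2h/R_0$. With $z=2h/(1-\rho)$, we have $R_0\le(1-\rho)\mathrm e^{-z}$. Hence $2h/R_0\ge z\mathrm e^z>w^2$. ∎

**Numerical values.** The table lists the number of measurements that each analysis requires. As in [5], we take $\kappa=1.1$.

| Setting | Cartis and Thompson [5] | This paper |
|---|---|---|
| IHT, $\delta=1$ | $138k$ | $49k$ |
| N-IHT, $\delta=1$ | $154k$ | $55k$ |
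| IHT, $k/N\to0$ | $18.7\,k\ln(N/k)$ | $6.39\,k\ln(N/k)$ |

Our entries for $\delta=1$ come from the following evaluations of (5.1).

| $\rho$ | $(1+\mathcal W)^{-2}$ | $\alpha$ | maximizer $(R,Y)$ | $\mathcal E(\alpha)$ |
|---|---|---|---|---|
| $1/49$ | $0.4491$ | $0.448$ | $(0.711,\,0.836)$ | $-0.0016$ |
| $1/55$ | $0.4612$ | $0.419$ | $(0.733,\,0.849)$ | $-0.0004$ |

These maxima are global. The objective is below $-0.04$ unless $R,Y\ge0.4$. On that region, the objective with the second entry of the minimum is concave in $(\ln R,\ln Y)$. Smaller $\rho$ are covered too: $\mathcal W$ increases with $\rho$, and so does $\mathcal E$, as one sees by rescaling $R$ and $Y$ by $1-\rho$.

For $k/N\to0$, let $\lambda_-(z)<1<\lambda_+(z)$ be the roots of $\mathcal I(\lambda)=z$. The condition of [5] becomes
$$\sqrt{\mathrm e^\Omega-1}\;\lambda_+(2\Omega)<\lambda_-(\Omega),$$
which gives the constant $18.7$. After optimal rescaling of $A$, the condition of [18] becomes $\lambda_+(3\Omega)<(2+\sqrt5)\lambda_-(3\Omega)$, which gives $23.7$. Our exact constants $2/\omega(\alpha)$ are approximately $11.24$, $7.71$ and $6.383$ at $\alpha=0.5$, $0.65$ and $0.75$.

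**In what sense the transition is sharp.** Theorems 5.1 and 5.2 concern recovery from all starting points, for signals on a support fixed in advance. They do not exclude success from $x^0=0$ beyond the transition. Unlike the RIP results, they give neither a convergence rate nor uniformity over supports.

Since $\omega(1)=\ln2-\frac14<1-\frac12\ln3$, Theorem 5.2 applies to every constant stepsize when $n=4.43\,k\ln(N/k)$. Recovery from all starting points by constant-stepsize IHT therefore needs more than twice as many measurements as $l_1$-minimization.

### 5.3 Proofs of the main results

**Proof of Theorem 5.1.** Let $M=2+\sqrt{3\Omega}$, take $K$ from Theorem 3.3, and fix $\eta\le1/K$ with $\Omega+(K+1)\eta<\omega$. By (4.1) and a union bound, w.o.p. $\|A_\Lambda-Q\|\le\eta$ and $1+U_{3k}\le M^2$.

By rotational invariance, Lemma 4.4 applies to the matrices $C,Z$ of Section 3.1. Its conclusion contradicts that of Theorem 3.3. So w.o.p., for all $x^*$ and $e$, every $\alpha$-stable pair satisfies $\|x-x^*\|\le\|e\|/\eta$.

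Next apply Lemma 4.4 to the rows of $A$ itself. Take $s=0$ and $d=\sqrt{3t/4}\,z$, where $z$ is any $2k$-sparse unit vector. Then w.o.p.
$$\tfrac{3u}4\|Az\|^2+\ln\big(1-\tfrac{3u}4\big)\le\mathcal J(0,d)\le2\Omega+\eta<2\omega\le3t+\ln\big(1-\tfrac{3u}4\big),$$
where the last inequality is from Lemma 3.2. Hence $1+U_{2k}<4t/u=2/\alpha$. Theorem 3.5 now gives the result with $\xi_0=1/\eta$. ∎

**Proof of Theorem 5.2(a).** Lemma 4.5 supplies an approximate fixed point $pf_T$. We turn it into an exact one by a penalized minimization.

*Step 1: parameters.* Write $\Theta^2=\max\{q^2,\Omega q\}$. We choose $c,\lambda,\mu>0$ such that
$$c^2+\mathcal I(\lambda)<\Omega,\qquad c^2+\lambda\le1,\qquad\Theta^2-p^2<\mu<(1-\alpha^2)q^2.\tag{5.2}$$

If $\Omega\le2/3$, take $\lambda=1/(1+u)$ and $c$ slightly larger than $\alpha\lambda=t$. At $c=t$ we have $c^2+\mathcal I(\lambda)=\omega$, $c^2+\lambda=1-t^2$ and $q=1/(1+u/2)>2/3$. So $\Theta=q$ and $p>\alpha q$, and $\mu$ exists.

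If $\Omega>2/3$, take $\lambda$ slightly larger than $\mathrm e^{-\Omega}$ and $c^2=1-\lambda$. Then $c^2+\mathcal I(\lambda)=-\ln\lambda<\Omega$, $q=\lambda$ and $p^2=1-\lambda>\Theta^2$. Again $\mu$ exists.

*Step 2: a penalized problem.* Fix a small $\gamma>0$; implied constants below do not depend on it. Take $T$ from Lemma 4.5 with $\eta=\gamma$. By (4.1) we may also assume $U_2\le\gamma$.

Put $z=pf_T$ and $g^0=A^\top(b-Az)$. By (4.4) and (4.5), $g^0$ equals $qf_\Lambda+O(\gamma)$ on $\Lambda\cup T$. Together with (4.6), this gives
$$\|g^0_T\|=O(\gamma),\qquad\|g^0_J\|\le\Theta\sqrt{|J|/k}+O(\gamma)\quad\text{for }J\subset T^c,\ |J|\le k.\tag{5.3}$$
Let $(\bar x,\Gamma)$ minimize
$$\|b-Ax\|^2+\mu|\Gamma\setminus T|/k\quad\text{subject to}\quad|\Gamma|=k,\quad|\Gamma\setminus T|\le\gamma k,\quad\operatorname{supp}x\subset\Gamma.$$

*Step 3: the constraint on $|\Gamma\setminus T|$ is inactive.* Put $J=\Gamma\setminus T$, $j=|J|$ and $\Delta=\bar x-z$. Comparison with $(z,T)$ and (5.3) give
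$$\|A\Delta\|^2+\mu j/k\le2\langle g^0,\Delta\rangle\le2\Theta\sqrt{j/k}\,\|\Delta_J\|+O(\gamma)\|\Delta\|.\tag{5.4}$$
By (4.5), $\|A\Delta\|^2\ge\Delta^\top\Sigma\Delta-O(\sqrt\gamma)\|\Delta\|^2$. As $\Sigma$ is positive definite, $\|\Delta\|=O(\sqrt\gamma)$.

Let $\Delta'$ be the part of $\Delta$ on $(T\setminus\Gamma)\cup J$. Its inner products with $f_T$ and $f_\Lambda$ are $O(\gamma)$, so $\Sigma\Delta'=\Delta'+O(\gamma)$. Consequently
$$\|A\Delta\|^2\ge\|\Delta'\|^2-O(\gamma^{3/2})=p^2j/k+\|\Delta_J\|^2-O(\gamma^{3/2}).$$
Inserting this into (5.4) and completing the square gives $(p^2-\Theta^2+\mu)j/k=O(\gamma^{3/2})$. By (5.2), $j+1\le\gamma k$ for small $\gamma$ and large $k$.

*Step 4: stability.* Let $g=A^\top(b-A\bar x)$. Minimality in $x$ gives $g_\Gamma=0$. Also $g_\Lambda=qf_\Lambda+O(\sqrt\gamma)$, so
$$k\|g\|_\infty^2\ge q^2-O(\sqrt\gamma).$$
Take any $i\in\Gamma$, and take $l\notin\Gamma$ with $|g_l|=\|g\|_\infty$. Exchange $i$ for $l$, giving the new entry the value $g_l$. By Step 3 this is feasible, so it cannot lower the objective:
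$$0\le-2g_l^2+(1+\gamma)(g_l^2+\bar x_i^2)+\mu/k.$$
By (5.2), for small $\gamma$,
$$\bar x_i^2\ge\big(1-\mu/q^2-O(\sqrt\gamma)\big)\|g\|_\infty^2>\alpha^2\|g\|_\infty^2.$$

So $\bar x$ is a fixed point. Since the inequality is strict, IHT near $\bar x$ is gradient descent on the columns $\Gamma$. By (4.5) and $c^2+\lambda\le1$, we have $\alpha\|A_\Gamma\|^2<2$, so this iteration is a contraction. Finally, $\|\bar x-x^*\|\ge\sqrt{1+p^2}-O(\sqrt\gamma)>1$. ∎

**Proof of Theorem 5.2(b).** Since $\mathcal I(3)<2\Omega$, we may choose $\lambda>3$ with $\mathcal I(\lambda)<2\Omega$. Apply Lemma 4.5 with $c=0$, with $2k$ and $2\Omega$ in place of $k$ and $\Omega$, and with any fixed $2k$-set in place of $\Lambda$. Split the resulting set into halves $T_1,T_2$. For small $\eta$, (4.5) gives
$$\langle Af_{T_1},Af_{T_2}\rangle\ge(\lambda-1)/2-\eta>1.$$
Hence $E(Lf_{T_1},-Lf_{T_2})<0$ for large $L$. Starting from $x^0=Lf_{T_1}$, Theorem 3.5 keeps $E(x^m,x^{m+1})$ at or below this negative value. Convergence to $x^*$ would force it to tend to $E(x^*,x^*)=0$. ∎

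**Proof of Corollary 5.3.** Suppose the conclusion fails along a sequence $\delta_l\to0$. For each $l$, choose a problem size with $k\ge l$, with $n/N$ and $k/n$ within a factor $1+1/l$ of their limits, and with failure probability at least $\exp(-n/l)$. These sizes follow the vanishing-sparsity asymptotic with limit $\Omega$. This contradicts Theorem 5.1 or Theorem 5.2(a). ∎

**Proof of Theorem 5.5.** By Theorem 3.4 and Lemma 4.3, in either case the algorithm converges w.o.p. to an $\alpha$-stable point. It remains to bound the error of all such points.

Since $\alpha(a-w)=\alpha_-(1+a)$, we can fix $\eta>0$ so small that
$$\varsigma=\frac{a-w-\eta}{\sqrt{1+a^2}}\in(0,1),\qquad\alpha':=\varsigma\alpha>\alpha_-,\qquad(1+a^2)(\mathcal F+\eta)\le(1+a)^2\mathcal F.$$

*Supports with $\|x^*_{\Lambda\setminus\Gamma}\|>a\sigma$.* We use Lemma 4.1, in which now $\psi\ge a/\sqrt{1+a^2}$. The event $|\gamma_0|>(w+\eta)\sqrt{nR}$ has probability at most $[1+(w+\eta)^2]^{-(n-k)/2}$. This remains exponentially small after multiplication by $\binom Nk$. The same is true of the event $(R,Y)\notin\mathcal K$, for a large enough compact set $\mathcal K\subset(0,\infty)^2$.

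Outside these two events, $m\ge\varsigma\sqrt{nR}$. Condition on $(R,Y,\gamma_0)$ and apply Lemma 4.2, whose bound decreases in $m$. The conditional probability is at most
$$O(n)\exp\Big(-\frac{n\alpha'^2R^2Y}2\Big)\min\Big\{1,\Big(\frac r{\pi n\alpha'^3R^{5/2}Y^{3/2}}\Big)^r\Big\}.$$
At most $\binom kr(\mathrm e(N-k)/r)^r$ supports have a given $r$. By the binomial theorem, the sum over all supports is at most
$$O(n)\,\mathbb E\Big[\mathbf 1_{\mathcal K}\exp\Big(-\frac{n\alpha'^2R^2Y}2\Big)\min\Big\{\binom Nk,\Big(1+\frac{\mathrm e(N-k)}{\pi n\alpha'^3R^{5/2}Y^{3/2}}\Big)^k\Big\}\Big].$$
By Stirling's formula, the density of $R$ is $\exp\{-\frac n2(1-\rho)\mathcal I(R/(1-\rho))+o(n)\}$ uniformly on compact sets, and likewise for $Y$. The sum is therefore at most $\exp\{n\mathcal E(\alpha')+o(n)\}$, and $\mathcal E(\alpha')<0$. So w.o.p. none of these supports carries an $\alpha$-stable point.

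*Supports with $\|x^*_{\Lambda\setminus\Gamma}\|\le a\sigma$.* Formula (4.3) holds for every $\Gamma$. For $f>\rho/(1-\rho)$, Chernoff's bound gives
$$\mathbb P\{\chi_k^2>f\chi^2_{n-k+1}\}\le\exp\Big\{-\frac n2\big[\ln(1+f)-\rho\ln f-H(\rho)\big]+o(n)\Big\}.$$
Take $f=\mathcal F+\eta$ and a union bound. Then w.o.p. every stable point on these supports satisfies
$$\|\bar x-x^*\|^2=\|x^*_{\Lambda\setminus\Gamma}\|^2+\|A_\Gamma^\dagger y\|^2\le\big[a^2+(1+a^2)(\mathcal F+\eta)\big]\sigma^2\le\xi(\alpha)^2\sigma^2.\qquad∎$$

## 6 Conclusions and future directions

For stepsizes up to $3/4$ and strong undersampling, the phase transition for recovery by IHT from all starting points is the one at which spurious fixed points appear, and we have located it exactly. At every fixed undersampling ratio we have improved the known bounds for IHT and N-IHT, though we do not claim that these bounds are sharp.

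Several questions remain. The best constant over all stepsizes lies between $4.43$ and $6.39$, and finding it requires an analysis of stable pairs beyond $\alpha=3/4$. We have not determined the exact transition for N-IHT, for fixed $\delta$, or for the particular starting point $x^0=0$.

## Appendix A: Proof of Lemma 3.2

The constants $t,u,\beta$ increase with $\alpha$. The expansion
$$\omega=-\ln(1-2t^2)-t^2=t^2+2t^4+\cdots$$
has positive coefficients, so $\omega/t$ and $\omega/t^2$ increase with $\alpha$. On the other hand,
$$\Phi(D)/t=4D-\sum_{l\ge1}(2\alpha D)^lt^{l-1}/l$$
decreases with $\alpha$. At $\alpha=3/4$ we have $\beta=0.6$ and
$$u\approx0.672604,\quad t\approx0.448403,\quad\omega\approx0.31332,\quad\Phi(\tfrac12)\approx0.48688,\quad\Phi(\tfrac34)\approx0.64311.$$
Hence, for all $\alpha\le3/4$,
$$\Phi(\tfrac12)\ge\tfrac32\omega,\qquad\Phi(\tfrac34)\ge2\omega,\qquad t^2\ge\tfrac35\omega,\qquad3\beta t<1.$$
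Condition (3.2) implies $W\le1$, $S\le5/3$ and $D\le3/4$. In particular $4\beta tD<1$.

*Proof of (3.3).* The function $\Phi$ is concave and vanishes at $0$. The function $\ln(1+uS)-t^2S$ is concave, vanishes at $0$, equals $\omega$ at $1$, and increases on $[0,2]$. The left side of (3.3) is therefore at least $\omega X$, where
$$X=\min\{3D,\,2D+\tfrac12\}+\min\{S,1\}+\tfrac35S(1-W).$$
We check that $X\ge1+\theta$ in each of the three cases of (3.2).

- If $W=1$, then $S\ge1-D$. So $X\ge\min\{1+2D,\frac32+D\}\ge1+\min\{2D,1\}\ge1+\theta$.
- If $S=5/3$, then $D\le1/3$. So $X=3D+2-W\ge2-(1-\theta)W\ge1+\theta$.
- If $S=3-4D$, then $D\ge1/3$. For $D\le1/2$ we get $X\ge3D+1\ge2$. For $D\ge1/2$ we get $X\ge\frac72-2D\ge2$.

*The bound on $\mathcal R$.* Put $z=3-4D\ge S$. The ratio $(\beta+uS)/(1-4\beta tD)$ increases with $\alpha$. At $\alpha=3/4$ it is at most
$$\frac{\beta+uz}{1-3\beta t+\beta tz}\le\max\Big\{\frac\beta{1-3\beta t},\frac u{\beta t}\Big\}=\max\{3.1108\ldots,\,2.5\}<\frac{28}9.$$
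Next, $\omega\ge\frac73\beta t^2$. For $\alpha\le0.6$ this follows from $\beta\le3/7$ and $\omega\ge t^2$. For $\alpha\ge0.6$ it follows from $\frac73\beta\le1.4$, because $\omega/t^2\approx1.421$ at $\alpha=0.6$. Thus
$$\mathcal R(S,D)\le\tfrac{28}9\beta t^2D\le\tfrac43\omega D\le\omega\min\{1,2D\}.\qquad∎$$

## Appendix B: Proofs of results in Section 4

**Proof of Lemma 4.2.** Put $x_0=\theta m/\sqrt r$ and $\ell=\theta x_0$. We always have $\|m\hat x+\gamma\|_\infty\ge m/\sqrt r$. For $y\ge m/\sqrt r$, the usual Gaussian tail bounds give
$$\mathbb P\{|\zeta_1|\ge\theta y\}\le\min\Big\{\mathrm e^{-x_0^2/2},\ \sqrt{2/\pi}\;x_0^{-1}\mathrm e^{x_0^2/2-\ell y}\Big\}.$$
The first bound of the lemma follows. For the second, bound the density of $\gamma$ by its maximum. The probability is then at most
$$(2/\pi)^{r/2}x_0^{-r}\,\mathrm e^{\theta^2m^2/2}\,(2\pi)^{-(r-1)/2}F(m),\qquad F(m)=\int_{\langle z,\hat x\rangle=m}\mathrm e^{-r\ell\|z\|_\infty}\,dz.\tag{B.1}$$

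Let $m'\ge0$, $y>m'/\sqrt r$ and $s>0$. The function $\ln(\sinh\sqrt x/\sqrt x)=\sum_{l\ge1}\ln(1+x/(\pi l)^2)$ is concave. Hence
$$\operatorname{vol}\{\|z\|_\infty\le y,\ \langle z,\hat x\rangle\ge m'\}\le\mathrm e^{-s\sqrt r\,m'}\prod_i\int_{-y}^y\mathrm e^{s\sqrt r\,\hat x_iz}\,dz\le\mathrm e^{-s\sqrt r\,m'}\Big(\frac{2\sinh sy}s\Big)^r.$$
With $s=1/(y-m'/\sqrt r)$, this is at most $[\mathrm e(y-m'/\sqrt r)]^r$. The volume is zero for smaller $y$. Integrating against $r\ell\,\mathrm e^{-r\ell y}\,dy$ gives
$$\int_{m'}^\infty F\le\mathrm e^{-\sqrt r\,\ell m'}\frac{\mathrm e^r\,r!}{(r\ell)^r}\le\mathrm e\sqrt r\,\ell^{-r}\mathrm e^{-\sqrt r\,\ell m'}.$$

By Prékopa's theorem $F$ is log-concave. It is also even, so it is nonincreasing on $[0,\infty)$. Take $m'=m-1/(\sqrt r\,\ell)$, which is nonnegative because $\theta m\ge1$. We obtain
$$F(m)\le\mathrm e^2r\,\ell^{1-r}\,\mathrm e^{-\theta^2m^2}.$$
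Substitute this into (B.1) and use $\mathrm e^2\sqrt{2\pi}<19$. ∎

**Proof of Lemma 4.4.** Given a $j$-admissible pair, choose a matrix $F$ with two orthonormal columns, supported on $j$ rows, whose range contains $s$ and $d$. The matrix $\Delta=2\alpha F^\top(ss^\top-dd^\top)F$ has spectrum in $[-3/4,2]$, and
$$\mathcal J(s,d)\le\mathcal J_0(F,\Delta):=\|CF\|_F^2-\operatorname{tr}(\Delta F^\top Z^\top ZF)+\ln\det(I+\Delta).$$
For fixed $(F,\Delta)$ and $\varepsilon\in(0,1)$, the Gaussian integral gives
$$\mathbb E\exp\Big\{\frac n2\big(\mathcal J_0-\varepsilon\|CF\|_F^2\big)\Big\}=\varepsilon^{-k}\det(I+\Delta)^{k/2}\le(3/\varepsilon)^k.$$

Fix $\varepsilon$. On each support, the pairs $(F,\Delta)$ have an $\varepsilon$-net of size $\exp(O(k))=\exp(o(n))$. The number of supports is $\binom Nj\le\exp\{\frac n2(\Omega j/k+o(1))\}$. By Markov's inequality and a union bound, w.o.p. every net point, for every $j$, satisfies
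$$\mathcal J_0-\varepsilon\|CF\|_F^2\le\Omega j/k+\varepsilon.$$

By (4.1), w.o.p. every submatrix with $2k$ columns has norm at most $2+\sqrt{2\Omega}$. On that event, $\|CF\|_F^2$ is bounded and $\mathcal J_0$ is Lipschitz on each support, with constants depending only on $\Omega$. So $\mathcal J_0\le\Omega j/k+O(\varepsilon)$ everywhere. Now take $\varepsilon$ small. ∎

**Proof of Lemma 4.5.** We use a truncated second moment for a planted model, in the spirit of [10, 14]. The resulting probability is then amplified by concentration, as in Frieze [9].

*The planted law.* Let $\mathbb P_T$ be the law of $A_0M_T$, where $A_0$ satisfies A.2 and
$$M_T=I+\big(cf_\Lambda+(\sqrt\lambda-1)f_T\big)f_T^\top.$$
Then $M_T^\top M_T=\Sigma$, and only the columns in $T$ are altered. Let $\mathcal G_T$ be the set of matrices satisfying (4.5) and (4.6) with tolerance $\eta_n$. We claim that $\mathbb P_T(\mathcal G_T)\to1$ for some sequence $\eta_n\to0$.

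Indeed, $\ln\binom Nj\le j\ln(N/k)+k$. So (4.1) and a union bound show that, with probability tending to one, all singular values of every $(A_0)_{\Lambda\cup T\cup J}$ lie within $\sqrt{\Omega|J|/k}+o(1)$ of $1$. This gives (4.5).

By (4.4), the vector $y=A(f_\Lambda-pf_T)$ then has $\|y\|^2=q+o(1)$. Given $y$, the vector $A_J^\top y$ is $\mathcal N(0,\|y\|^2I/n)$. The same union bound gives (4.6).

*Marginal likelihood ratios.* For $J\subset T$, let $L_J$ be the likelihood ratio of $A_{\Lambda\cup J}$ under $\mathbb P_T$ with respect to the law in A.2. We have $L_\emptyset=1$. For nonempty $J$, put $\vartheta=|J|/k$ and $\lambda_\vartheta=1+\vartheta(\lambda-1)$.

Under $\mathbb P_T$ and given $A_\Lambda$, the vector $Af_J$ is $\mathcal N(c\sqrt\vartheta\,Af_\Lambda,\ \lambda_\vartheta I/n)$. The action of $A_J$ on the orthogonal complement of $f_J$ is independent of it and has its original law. So $L_J$ does not depend on $T$, and
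$$\frac2n\ln L_J=-\ln\lambda_\vartheta+\|Af_J\|^2-\lambda_\vartheta^{-1}\big\|A(f_J-c\sqrt\vartheta f_\Lambda)\big\|^2.$$
On $\mathcal G_T$, the right-hand side equals $\vartheta c^2+\mathcal I(\lambda_\vartheta)+O(\eta_n)$, uniformly in $J$. By convexity, this is at most $\vartheta(c^2+\mathcal I(\lambda))+O(\eta_n)$. Hence, for large $n$,
$$L_J\le\ell_{|J|}:=(N/k)^{|J|}\exp(O(n\eta_n))\quad\text{on }\mathcal G_T.$$

*The second moment.* Let $X$ be the average of $L_T\mathbf 1_{\mathcal G_T}$ over all $k$-sets $T\subset\Lambda^c$. Then $\mathbb EX=\mathbb P_T(\mathcal G_T)\to1$.

Let $J=T\cap T'$ and $j=|J|$. Given $A_{\Lambda\cup J}$, the variables $L_T$ and $L_{T'}$ are independent, and each has conditional mean $L_J$. Therefore
$$\mathbb E\big[L_T\mathbf 1_{\mathcal G_T}L_{T'}\mathbf 1_{\mathcal G_{T'}}\big]\le\mathbb E\big[L_J^2\,\mathbf 1\{L_J\le\ell_j\}\big]\le\ell_j.$$
The proportion of pairs $(T,T')$ with overlap $j$ is at most $\binom kj(k/(N-k))^j$. It follows that $\mathbb EX^2\le3^k\exp(o(n))=\exp(o(n))$. By the Cauchy–Schwarz inequality,
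$$\mathbb P\Big\{A\in\bigcup_T\mathcal G_T\Big\}\ge\exp(-o(n)).$$

*Amplification.* By (4.2), for each fixed $\varepsilon\in(0,1)$, w.o.p. $A$ is within Frobenius distance $\varepsilon$ of a matrix in some $\mathcal G_T$. For that matrix, the submatrices appearing in (4.5) and (4.6) have bounded norm. So both inequalities hold for $A$ with tolerance $\eta_n+O(\varepsilon)$. Taking $\varepsilon$ small completes the proof. ∎
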